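\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Do}{do}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\KL}{KL}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathit{treatment}}
\newcommand{\rec}{\mathit{recovery}}

\title{``What if I had \emph{not} been treated?''\\
Reconstructing Probabilistic Logic Programs with Negation\\ from their Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic logic programs with the same distribution and the same dependency graph can disagree on counterfactual queries. Rückschloß and Weitkämper avoid this by excluding negation, and they ask for the equivalence classes of general programs. We determine these classes over any given acyclic graph for generic programs, i.e.\ for all probabilities outside an explicit null set. The generic programs equivalent to a generic program with $m$ clauses are dense in a polytope that involves at most $m^{\log_2 3}$ clauses. Its vertices are the shortest equivalent programs, and it can be computed in polynomial time. This yields a complete criterion for reconstructibility, sharp counterfactual bounds and the limiting behaviour of score-based structure learning. The description extends to first-order clauses. Finally, we find the largest fragment that supports counterfactual reasoning for \emph{all} probabilities strictly between zero and one.
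\end{abstract}

\section{Introduction}

A patient who gets well may wonder whether the doctor's decision made any difference. No record answers this question, since each patient is either treated or not. A ProbLog program \cite{problog} does answer it, because its clauses describe mechanisms that can be run again under different circumstances \cite{whatif}. But when the program has been learned from records, how far can we trust its answer?

Rückschloß and Weitkämper \cite{source} illustrate the difficulty with two programs.
\begin{align*}
&\PP_1: && 0.5::\tr && 0.5::\rec && 0.4::\rec\leftarrow\tr\\
&\PP_2: && 0.5::\tr && 0.5::\rec\leftarrow\neg\tr && 0.7::\rec\leftarrow\tr
\end{align*}
They have the same distribution and the same dependency graph. Yet an untreated patient who recovered would have recovered under treatment with probability $1$ according to $\PP_1$, and with probability $0.7$ according to $\PP_2$. The main result of \cite{source} is that acyclic programs \emph{without negation} can be reconstructed from their graph and their distribution, in time exponential in the number of parents. Such programs cannot express that one event makes another less likely. Accordingly, \cite{source} closes with two problems: to determine the classes of programs with the same distribution, and to predict what structure learning does beyond the positive fragment.

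Subsequent work shows that the answers to counterfactual queries determine a program \cite{reconstruct}, speeds up counterfactual inference \cite{swip}, and gives conditions under which the distribution determines the causal order \cite{wurm}. None of this tells us which clauses the distribution determines once the order is known. Sharp counterfactual bounds are available for general structural causal models \cite{tianpearl,zhousun}, but they make no use of the clause structure. At first sight the clause structure does not help either, as a proposition with $n$ parents has $3^n$ possible clauses and only $2^n$ conditional probabilities.

In this contribution, we solve both problems for acyclic programs with arbitrary negation and generic probabilities. As in \cite{source}, the graph is given, although a causal order suffices. Genericity excludes a null set of numerical coincidences, much as faithfulness does for Bayesian networks \cite{meek}. Theorem~\ref{thm:main} shows that the remaining ambiguity is a polytope whose description has polynomial size, however long the clauses are. It plays the role for counterfactuals that the Markov equivalence class \cite{vermapearl} plays for interventions. Theorem~\ref{thm:algorithm} recovers this polytope in polynomial time from examples and sufficiently precise conditional probabilities. Theorem~\ref{thm:relational} extends the description to first-order clauses. Theorem~\ref{thm:fragment} drops genericity and shows that the pair $\PP_1,\PP_2$ is the only obstruction to enlarging the positive fragment.

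\section{Foundations}

We fix a directed acyclic graph $G$ on a finite set of propositions. It serves as the language bias, and a program need not use all of its edges. A \textbf{body} for a proposition $h$ is a set of literals over the parents $\pa(h)$ that contains no complementary pair. We write $\one_B$ for the function on $\{0,1\}^{\pa(h)}$ that is $1$ on the assignments satisfying $B$ and $0$ elsewhere.

A \textbf{clause} is an expression $p::h\leftarrow B$, where $0<p<1$ and $B$ is a body for the \textbf{head} $h$. Its \textbf{weight} is $w_B:=-\log(1-p)>0$. A \textbf{program} $\PP$ is a set of clauses, no two of which have the same head and body. We denote the set of its bodies for $h$ by $H_h$. Giving weight zero to absent clauses, we identify programs with vectors of nonnegative weights.

Every clause has a switch that is on with probability $p$, independently of all others. A proposition holds if one of its clauses has a true body and is switched on. This defines the distribution $\pi$ of the program \cite{sato}. An \textbf{intervention} $\Do(y)$ replaces the clauses for some propositions by the truth values $y$. The \textbf{counterfactual query} $\pi(\phi\mid\psi,\Do(y))$, where $\pi(\psi)>0$, asks for the probability that $\phi$ holds after the intervention, given that $\psi$ holds without it under the same switches \cite{whatif,pearl}.

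For assignments $x,y$ to $\pa(h)$ we put
\[
f_h(x):=\sum_{B\in H_h}w_B\one_B(x),\qquad g_h(x,y):=\sum_{B\in H_h}w_B\one_B(x)\one_B(y).
\]
A program has \textbf{overlap} if, for every $h$, each assignment to $\pa(h)$ has positive probability. This holds, for instance, if every proposition has a clause with empty body. The switches of the clauses for $h$ are independent of the parents of $h$. Under overlap we therefore have
\begin{align}
\pi(\neg h\mid x)&=e^{-f_h(x)},\label{eq:table}\\
\pi(\neg h\mid x,\neg h,\Do(y))&=e^{g_h(x,y)-f_h(y)},\label{eq:direct}\\
\pi(\neg h\mid x,h,\Do(y))&=e^{-f_h(y)}\,\frac{1-e^{g_h(x,y)-f_h(x)}}{1-e^{-f_h(x)}}\qquad\text{if }f_h(x)>0.\label{eq:direct2}
\end{align}
We call \eqref{eq:direct} and \eqref{eq:direct2} the \textbf{direct queries}.

Two programs are \textbf{equivalent} if they have the same distribution. By \eqref{eq:table}, a program is equivalent to a given program with overlap if and only if it has the same functions $f_h$. In this case the two also agree on the effect of every intervention, so experiments cannot separate them.

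Counterfactuals do separate distinct programs \cite{reconstruct}. Indeed, for a body $D$ choose assignments $x,y$ that satisfy $D$ and differ on all other parents. Then
\begin{equation}\label{eq:moebius}
g_h(x,y)=\sum_{B\subseteq D}w_B,
\end{equation}
and these sums determine the weights by induction on $|D|$.

\begin{example}
Overlap is implicit in the proof of \cite[Theorem 1]{source}, which conditions on all parent assignments. It is needed even without negation. Take the clauses $0.5::a$, $0.5::b\leftarrow a$, $0.5::c$ and $0.5::c\leftarrow a$. Since $b$ never holds without $a$, adding $0.5::c\leftarrow b$ gives the same graph and distribution as adding $0.5::c\leftarrow a,b$.
\end{example}

A program is \textbf{generic} if, for every $h$, the weights $(w_B)_{B\in H_h}$ are linearly independent over $\mathbb{Q}$. For any choice of bodies this excludes countably many hyperplanes of weights, and hence a null set of probabilities. A program is \textbf{shortest} if no equivalent program, generic or not, has fewer clauses.

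\begin{example}
The weights for $\rec$ are $\log2$ and $\log\frac53$ in $\PP_1$, and $\log2$ and $\log\frac{10}3$ in $\PP_2$. Both programs are generic by unique prime factorisation. Splitting a clause $p::h\leftarrow B$ into $p::h\leftarrow B,t$ and $p::h\leftarrow B,\neg t$ preserves the distribution. However, it postulates two independent mechanisms of exactly the same strength, which is not generic.
\end{example}

\section{Results}

Given a program $\PP$ and a proposition $h$, let $V_h$ be the real vector space spanned by the functions $\one_B$ with $B\in H_h$, and let $r_h$ be its dimension. The \textbf{closure} $C_h$ of $H_h$ is the set of all bodies $D$ with $\one_D\in V_h$. We define
\[
\Pi_h:=\Big\{u\in\R_{\ge0}^{C_h}:\ \sum_{D\in C_h}u_D\one_D=f_h\Big\},\qquad \Pi(\PP):=\prod_h\Pi_h .
\]
Every point of $\Pi(\PP)$ is a program equivalent to $\PP$. When we apply terms of linear algebra to bodies, we refer to the functions $\one_B$.

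\begin{theorem}\label{thm:main}
Let $\PP$ be a generic program with overlap and with $m$ clauses.
\begin{enumerate}
\item[(i)] Each $\Pi_h$ is a polytope of dimension $|C_h|-r_h$. Every generic program equivalent to $\PP$ lies in $\Pi(\PP)$, and almost every point of $\Pi(\PP)$ is generic.
\item[(ii)] The shortest programs equivalent to $\PP$ are exactly the vertices of $\Pi(\PP)$. They are generic, and their bodies for $h$ form a basis of $V_h$.
\item[(iii)] We have $|C_h|\le r_h^{\log_23}$. Hence the programs in $\Pi(\PP)$ together use at most $m^{\log_23}$ pairs of a head and a body.
\item[(iv)] The closure $C_h$ and a system of $r_h$ equations defining $\Pi_h$ in $\R_{\ge0}^{C_h}$ can be computed from $\PP$ in polynomial time.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first shows that the single function $f_h$ determines the whole space $V_h$.

\begin{lemma}\label{lem:span}
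Let $\PP$ be generic. If $f_h$ is a real linear combination of rational-valued functions $\varphi_1,\dots,\varphi_k$, then $V_h\subseteq\spn(\varphi_1,\dots,\varphi_k)$.
\end{lemma}

\begin{proof}
Suppose that $\one_{B_0}$ is not in this span for some $B_0\in H_h$. Since all functions involved are rational-valued, there is a finite rational combination $\lambda$ of point evaluations that vanishes on every $\varphi_j$ but not on $\one_{B_0}$. Then $0=\lambda(f_h)=\sum_B\lambda(\one_B)w_B$ contradicts genericity.
\end{proof}

The second lemma shows that a small space contains few bodies. For spaces of all functions with a prescribed support, this is the known problem of counting the subcubes of a set of given size, see \cite{simon}. We need arbitrary spaces.

\begin{lemma}\label{lem:count}
A set $S$ of bodies of rank $r$ has at most $r^{\alpha}$ elements, where $\alpha:=\log_23$.
\end{lemma}

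\begin{proof}
We use induction on the number of parents. With no parents, there is only the empty body. Otherwise, pick a parent $t$ and split $S$ into the bodies containing $t$, those containing $\neg t$ and those containing neither. Removing these literals gives three sets of bodies over the other parents. Let $a\ge b\ge c$ be their ranks.

The functions in the three classes arise from those of the reduced bodies by multiplication with $x_t$, $1-x_t$ and $1$ respectively. Any two of these factors are linearly independent, so the spans of any two classes meet only in $0$. Thus $r\ge a+b$. The expression $(a+b)^\alpha-a^\alpha$ is nondecreasing in $a$ and equals $2b^\alpha$ at $a=b$. By induction,
\[
|S|\le a^\alpha+b^\alpha+c^\alpha\le a^\alpha+2b^\alpha\le(a+b)^\alpha\le r^\alpha.\qedhere
\]
\end{proof}

The third lemma finds the closure one parent at a time. Maintaining a basis of prefixes in this way is familiar from the learning of multiplicity automata \cite{beimel}. There the output is an automaton, whereas Lemma~\ref{lem:count} allows us to keep track of the bodies themselves.

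Let $H\neq\emptyset$ be a set of bodies over the parents $t_1,\dots,t_n$. Write $B^i$ for the set of literals of $B$ over $t_1,\dots,t_i$. Let $U_i$ be the space of functions on $\{0,1\}^i$ spanned by the $\one_{B^i}$ with $B\in H$, and let $L_i$ be the set of bodies $D$ over $t_1,\dots,t_i$ with $\one_D\in U_i$. An \textbf{interpolation set} for $U_i$ is a set $X_i\subseteq\{0,1\}^i$ such that restriction $U_i\to\R^{X_i}$ is bijective. We have $|X_i|\le|H|$, and $|L_i|\le|H|^\alpha$ by Lemma~\ref{lem:count}. The sets $L_0$ and $X_0$ consist of the empty body and the empty assignment.

\begin{lemma}\label{lem:sweep}
Put $X_i':=X_{i-1}\times\{0,1\}$. From $L_{i-1}$, $X_{i-1}$ and a rational spanning set of the restricted space $U_i|_{X_i'}$, one can compute $L_i$ and an interpolation set $X_i\subseteq X_i'$ in polynomial time.
\end{lemma}

\begin{proof}
Let $W$ be the space of functions $\varphi$ on $\{0,1\}^i$ with $\varphi(\cdot,0),\varphi(\cdot,1)\in U_{i-1}$. Then $U_i\subseteq W$, and restriction to $X_i'$ is injective on $W$. So Gaussian elimination finds $X_i$ inside $X_i'$.

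If $D\in L_i$, then $\one_{D^{i-1}}$ equals $\one_D(\cdot,0)$ or $\one_D(\cdot,1)$, and hence $D^{i-1}\in L_{i-1}$. It therefore suffices to examine the candidates $E$, $E\cup\{t_i\}$ and $E\cup\{\neg t_i\}$ for $E\in L_{i-1}$. Their functions lie in $W$. By injectivity, such a function lies in $U_i$ if and only if its restriction lies in $U_i|_{X_i'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We can treat each head separately, so we omit the index $h$.

(i) If $x$ satisfies $D$, then $u_D\le f(x)$ on $\Pi$. Thus $\Pi$ is a polytope. Let $K$ be the kernel of the surjection $\R^C\to V$, $u\mapsto\sum_Du_D\one_D$. For $D\in C\setminus H$, expressing $\one_D$ through $H$ yields a vector $k^D\in K$ that is supported on $H\cup\{D\}$ and has entry $1$ at $D$. For small $\varepsilon>0$, the point $w+\varepsilon\sum_Dk^D$ lies in $\Pi$ and has only positive entries. Hence the affine hull of $\Pi$ is $w+K$, which has dimension $|C|-r$.

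Given an equivalent generic program, we apply Lemma~\ref{lem:span} in both directions and find that its bodies span $V$. So it lies in $\Pi$.

Now suppose that $c\in\mathbb{Q}^C$ is orthogonal to all of $w+K$. From $c\cdot w=0$ and genericity we get $c_B=0$ for $B\in H$. Then $c\cdot k^D=0$ gives $c_D=0$ for all other $D$. Thus every nonzero rational relation defines a proper, possibly empty, affine subspace of $w+K$. These countably many subspaces form a null set containing all non-generic points.

(ii) By Lemma~\ref{lem:span}, the span of the bodies of any equivalent program contains $V$. There are therefore at least $r$ of them, with equality if and only if they form a basis of $V$. In that case the program lies in $\Pi$. A point of a polytope $\{u\ge0:Au=f\}$ is a vertex if and only if the columns in its support are linearly independent. The support of every point of $\Pi$ spans $V$, so the vertices are exactly the equivalent programs with $r$ clauses.

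If the weights of a vertex satisfied a nontrivial rational relation, we could eliminate one of them and write $f$ as a combination of $r-1$ rational-valued functions. This contradicts Lemma~\ref{lem:span}.

(iii) This follows from Lemma~\ref{lem:count} and $\sum_hr_h^\alpha\le(\sum_hr_h)^\alpha\le m^\alpha$.

(iv) The case $H=\emptyset$ is trivial. Otherwise, we obtain $U_i|_{X_i'}$ by evaluating the functions $\one_{B^i}$. Thus $n$ applications of Lemma~\ref{lem:sweep} yield $C=L_n$ and $X_n$. The required equations are $\sum_Du_D\one_D(x)=f(x)$ for $x\in X_n$.
\end{proof}

\begin{remark}
The exponent in (iii) is optimal, since the $2^n$ bodies of length $n$ span all $3^n$ bodies over $n$ parents. Without genericity, no polynomial bound holds even for shortest programs. Let $f_h$ vanish at the all-false assignment and equal $1$ elsewhere. Each body must contain a positive literal, so the $n$ assignments with a single true parent need $n$ different clauses. Every ordering of the parents then gives a shortest program with bodies $\{\neg t_1,\dots,\neg t_{i-1},t_i\}$. Together these programs use $n2^{n-1}$ bodies.
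\end{remark}

We can now say exactly what the distribution reveals about counterfactuals. Call a generic program \textbf{reconstructible} if no other generic program is equivalent to it.

\begin{corollary}\label{cor:counterfactual}
For a generic program $\PP$ with overlap, the following are equivalent.
\begin{enumerate}
\item[(a)] $\PP$ is reconstructible.
\item[(b)] All generic programs equivalent to $\PP$ agree on all counterfactual queries.
\item[(c)] $\PP$ is the only shortest program with its distribution.
\item[(d)] For every $h$, the bodies in $H_h$ are linearly independent and span no further body.
\end{enumerate}
More generally, a clause $h\leftarrow B$ of $\PP$ has the same probability in all equivalent generic programs if and only if $B$ is not spanned by $C_h\setminus\{B\}$. For every counterfactual query, the answers of these programs are dense in the interval between the minimum and the maximum of the query on $\Pi(\PP)$.
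\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, each of (a), (c) and (d) says that $\Pi(\PP)$ is a point. Conditions (a) and (b) are equivalent because counterfactuals separate distinct programs. The coordinate $u_B$ is constant on $\Pi_h$ if and only if no linear relation among the members of $C_h$ involves $B$.

The answer to a query is a polynomial in the clause probabilities, divided by the probability of the evidence. The latter is constant on $\Pi(\PP)$. So the answer is continuous on this compact convex set, in which the generic programs are dense.
\end{proof}

Condition (d) does not involve the probabilities, and by Theorem~\ref{thm:main} it can be decided in polynomial time. A direct query is monotone in $g_h(x,y)$, which is linear on $\Pi_h$. Its sharp bounds therefore come from two linear programs of polynomial size, and they are attained by shortest programs.

\begin{example}
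For $\PP_1$, the closure for $\rec$ consists of $\emptyset$, $\{\neg\tr\}$ and $\{\tr\}$. The polytope is the segment of weights $(s,\ \log2-s,\ \log\frac{10}3-s)$ with $0\le s\le\log2$. Its endpoints are $\PP_2$ and $\PP_1$. By \eqref{eq:direct2}, the query from the introduction has the answer $0.4+0.3e^s$. Its sharp bounds are thus $0.7$ and $1$.
\end{example}

\begin{example}\label{ex:antichain}
Negation need not cause any ambiguity. With three independent random facts as causes, the clauses
\begin{gather*}
0.1::\rec\qquad 0.7::\rec\leftarrow\tr,\mathit{compliant}\\
0.5::\rec\leftarrow\neg\tr,\mathit{young}
\end{gather*}
form a generic and reconstructible program. In fact, (d) holds whenever the nonempty bodies for each head have at least two literals and pairwise incomparable sets of propositions.

To see this, write all functions as multilinear polynomials. A combination $\sum_Bc_B\one_B$ has one inclusion-maximal monomial for each nonempty $B$ with $c_B\neq0$. This proves independence. For a nonempty body $D$, the polynomial $\one_D$ has only one maximal monomial. So $\one_D\in V_h$ forces $\one_D=c\one_B+c'$ for some $B\in H_h$ with the same propositions as $D$. On these propositions, $\one_D$ takes the value $1$ only once and the value $c'$ at least three times. Hence $c'=0$ and $D=B$.
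\end{example}

\begin{example}
Markov equivalent graphs are connected by reversals of single edges \cite{chickering}. No such local description exists here. Take the $2n$ bodies $\{t_i,\neg t_{i+1}\}$ and $\{\neg t_i,t_{i+1}\}$ with indices modulo $n\ge3$. Every function in their span has degree at most two, vanishes at both constant assignments and has only quadratic monomials $x_ix_{i+1}$. So they span no further body. Comparing coefficients shows that, up to scaling, their only relation is
\[
\sum_ix_i(1-x_{i+1})=\sum_i(1-x_i)x_{i+1}.
\]
The polytope is thus a segment, and any two of its points differ in all $2n$ weights.
\end{example}

Next, we turn to structure learning. Given $N$ independent samples, the \textbf{score} of a set of clauses without probabilities is the supremum of its log-likelihood minus $\lambda_N$ times its size. We assume that $\lambda_N\to\infty$ and $\lambda_N/N\to0$, as for the Bayesian information criterion. Combining the usual consistency argument \cite{haughton} with Theorem~\ref{thm:main} gives the following.

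\begin{corollary}\label{cor:learning}
Let the samples come from a generic program $\PP$ with overlap. With probability tending to one, the sets of maximal score are exactly the sets of clauses of the vertices of $\Pi(\PP)$. Thus maximising the score finds the clauses of $\PP$ if $\PP$ is reconstructible, and ends in an exact tie otherwise.
\end{corollary}

\begin{proof}
The score is a sum over the heads, so we fix $h$. For $\varphi\ge0$, let $\ell(\varphi)$ be the log-likelihood of the conditional probabilities $e^{-\varphi}$, and let $\ell^*$ be its supremum over all $\varphi$. If $x$ occurs $N_x$ times and $\neg h$ has relative frequency $\hat q_x$ among these samples, then
\[
\ell^*-\ell(\varphi)=\sum_xN_x\KL\big(\hat q_x\,\big\|\,e^{-\varphi(x)}\big).
\]
For $\varphi=f_h$ this is bounded in probability. Outside any fixed neighbourhood of $f_h$, it is at least a positive constant times $N$ with probability tending to one, by overlap and Pinsker's inequality.

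For a set $S$ of bodies, the supremum of the likelihood is taken over the closed cone generated by $S$. If this cone misses $f_h$, then $S$ loses a linear amount and is not optimal. The suprema of the finitely many remaining sets lie between $\ell(f_h)$ and $\ell^*$. So the penalty eliminates all but the smallest of them, which are the supports of the vertices of $\Pi_h$. Each of these is a basis of $V_h$ in which $f_h$ has positive coordinates. Their cones therefore lie in $V_h$ and contain a common neighbourhood of $f_h$ in $V_h$. With probability tending to one, all their suprema equal the supremum over this neighbourhood.
\end{proof}

So far, we have computed the polytope from a generic program. We now compute it from the distribution, without searching through programs. We are given a set $Z$ of \textbf{examples}, i.e.\ of assignments to $\pa(h)$, and an \textbf{oracle} that returns $f_h(x)=-\log\pi(\neg h\mid x)$ to a requested number of binary places. Any program with the correct distribution provides such an oracle, whatever its clauses are. Examples are needed because a single long body cannot be found with few oracle calls. Our use of lattice reduction follows the method of Lagarias and Odlyzko \cite{lo} for random subset sums and its analysis by Frieze \cite{frieze}.

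\begin{theorem}\label{thm:algorithm}
Let $h$ have $n$ parents and an arbitrary unknown set $H$ of at most $m$ bodies, where $m\ge2$. Let their probabilities be drawn independently from densities bounded by $\rho$. There is an algorithm that, given $m$, $\rho$, $\delta$ and the oracle, has the following property with probability at least $1-\delta$.

For every set $Z$ of examples, it runs in time polynomial in $n$, $m$, $|Z|$ and $\log(\rho/\delta)$, and it requests $O(m^2\log m+\log(\rho/\delta))$ binary places per call. It returns the closure of a subset $H'\subseteq H$ and an interpolation set for the span of $H'$, where $H'$ contains every body of $H$ satisfied by an example. In particular, if each body is satisfied by some example, it returns $C_h$ and equations for $\Pi_h$ whose right-hand sides are oracle values.
\end{theorem}

\begin{proof}
Put $T:=2^{m+2}m^{m+1}$ and $\gamma:=\delta/\big(4\rho(4mT+1)^m\big)$. The weights also have densities bounded by $\rho$. For a nonzero $c\in\mathbb{Z}^H$, the event $|c\cdot w|<\gamma$ therefore has probability at most $2\rho\gamma$. Further, a weight exceeds $\log(2m\rho/\delta)$ with probability at most $\delta/(2m)$. So with probability at least $1-\delta$, no weight exceeds this bound and
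\begin{equation}\label{eq:gap}
|c\cdot w|\ge\gamma\qquad\text{for all }c\in\mathbb{Z}^H\text{ with }0<\|c\|_\infty\le2mT.
\end{equation}
We assume this from now on. Let $R$ be the least power of two above $(2m+1)T/\gamma$.

\emph{Finding relations.} The \emph{row} of an assignment $x$ is the unknown vector $(\one_B(x))_{B\in H}$. Let $M$ be the matrix of rows of $k\le2m$ assignments $x_1,\dots,x_k$. We show how to compute $K:=\{a\in\R^k:a^{\top}M=0\}$. Its orthogonal complement is the restriction of $V_h$ to these assignments.

Use the oracle to obtain integers $v_j$ with $|v_j-Rf_h(x_j)|\le1$, and consider the lattice $\{(a,a\cdot v):a\in\mathbb{Z}^k\}$. The algorithm of Lenstra, Lenstra and Lovász computes in polynomial time a basis with the following property \cite[Proposition 1.12]{lll}: if the lattice has $d$ independent vectors of length at most $\beta$, then the first $d$ basis vectors have length at most $2^{(k-1)/2}\beta$.

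By Cramer's rule, $K$ has a basis of integer vectors $a$ with $\|a\|_\infty\le m^m$. They satisfy $|a\cdot v|\le\|a\|_1\le2m^{m+1}$, so the corresponding lattice vectors have length at most $4m^{m+1}$. Hence the first $\dim K$ vectors of the computed basis have length at most $T$.

Conversely, let $(a,a\cdot v)$ have length at most $T$. If $a\notin K$, then \eqref{eq:gap} applies to $c=M^\top a$ and gives $|a\cdot v|\ge R\gamma-2mT>T$, a contradiction. Thus the basis vectors of length at most $T$ yield a basis of $K$.

\emph{Preparing the examples.} Using this procedure, we greedily replace $Z$ by a subset whose rows are a basis for the span of its rows. Then $|Z|\le m$, and the set $H'$ of bodies satisfied by an example is unchanged. If $Z$ is now empty, we return empty sets.

Before using any further assignment $x$, we test whether its row is spanned by the rows of $Z$. If so, $x$ satisfies no body in $H\setminus H'$. If not, we add $x$ to $Z$, which can only enlarge $H'$, and start again. This happens at most $m$ times.

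\emph{Finding the closure.} We apply Lemma~\ref{lem:sweep} to $H'$ for $i=1,\dots,n$. All we need is the space $U_i|_{X_i'}$. For each $z\in Z$, compute the restriction of $V_h$ to the at most $2m$ assignments $(y,z_{i+1},\dots,z_n)$ with $y\in X_i'$, and regard it as a subspace of $\R^{X_i'}$. On these assignments, a body in $H\setminus H'$ restricts to zero. A body $B\in H'$ restricts either to zero or to $\one_{B^i}|_{X_i'}$, and the latter holds whenever $z$ satisfies $B$. So the sum of these subspaces over $z\in Z$ is exactly $U_i|_{X_i'}$. Finally, we return $L_n$ and $X_n$.
\end{proof}

A sample of $\lceil\varepsilon^{-1}\log(m/\delta)\rceil$ observations contains, with probability at least $1-\delta$, an example for every body of probability at least $\varepsilon$. The precision of the oracle is a stronger demand, which a sample of polynomial size cannot meet. This limitation is inherent in the problem, as is the need to restrict the probabilities.

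\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(i)] Given a program with overlap and arbitrary rational probabilities, it is NP-hard to decide whether it has an equivalent program with at most $k$ clauses.
\item[(ii)] There are $2^n$ sets of $n$ bodies, each satisfying condition (d) of Corollary~\ref{cor:counterfactual}, with the following property. If one of them and its probabilities are drawn uniformly at random, then no estimator identifies the set from $N$ samples with probability greater than $(N+1)2^{-n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h$ have the parents $t_1,\dots,t_n$, which are sources of $G$ with the clauses $0.5::t_j$. Write $e_0$ for the all-false assignment and $e_j$ for the assignment that makes only $t_j$ true. If $f_h$ vanishes outside these assignments, then the set of assignments satisfying a body in $H_h$ is $\{e_0\}$, $\{e_j\}$ or $\{e_0,e_j\}$ for some $j\ge1$. For $I\subseteq\{1,\dots,n\}$, let $H_I$ consist of the bodies for $\{e_0,e_j\}$ with $j\in I$ and those for $\{e_j\}$ with $j\in\{1,\dots,n\}\setminus I$. The set $H_I$ is independent. It spans the functions supported on $\{e_0,\dots,e_n\}$ with $\varphi(e_0)=\sum_{j\in I}\varphi(e_j)$, and so it spans no further body.

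(i) Given integers $A_0,\dots,A_n\ge2$, give the body for $\{e_j\}$ the probability $1-1/A_j$ for $0\le j\le n$. In an equivalent program, each of $e_1,\dots,e_n$ needs a clause of its own. Hence $n$ clauses for $h$ suffice if and only if some $H_I$ does, i.e.\ if and only if $A_0=\prod_{j\in I}A_j$ for some $I$. This is the NP-complete problem \textsc{Subset Product} \cite{gj}.

(ii) Draw $I$ uniformly. Condition on the probabilities of the $n$ clauses, on the parents in all samples, and on $h$ in the samples whose parents differ from $e_0$. This information is independent of $I$. Given $I$, the remaining values of $h$ are independent and identically distributed, so their sum $J$ is sufficient for $I$. The conditional probability of success is at most $2^{-n}\sum_{j=0}^N\max_I\Pr(J=j\mid I)\le(N+1)2^{-n}$.
\end{proof}

Inductive logic programming usually deals with first-order clauses. Grounding does not reduce them to Theorem~\ref{thm:main}, since the instances of a clause share their weight. We therefore treat them separately.

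Let $G$ now be an acyclic graph on finitely many predicates. A \textbf{relational clause} has the form $p::h(X_1,\dots,X_k)\leftarrow B$ with distinct variables $X_i$. Here $B$ is a finite set of literals without a complementary pair, whose predicates are parents of $h$ and whose arguments are variables. The variables of $B$ outside the head are \textbf{local}. We name them $Y_1,\dots,Y_{v(B)}$ and identify bodies that differ by a permutation of them. Over a finite nonempty domain, every substitution of the variables gives a ground clause with its own switch. Equivalence means equality of distributions over every such domain. Overlap means that every interpretation of $\pa(h)$ over every such domain has positive probability.

Let $x$ consist of such an interpretation and a $k$-tuple $a$ of domain elements. Write $\#_B(x)$ for the number of substitutions of the local variables that satisfy $B$ when the head variables are replaced by $a$. We define $f_h$, $V_h$, $r_h$, $C_h$ and $\Pi(\PP)$ with $\#_B$ in place of $\one_B$. Equation~\eqref{eq:table} holds for the atom $h(a)$, so equivalence is again equality of the functions $f_h$. Genericity refers only to the weights of the relational clauses.

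\begin{theorem}\label{thm:relational}
Let $\PP$ be a generic relational program with overlap and with at most $v$ local variables per clause. Then $|C_h|\le v!\,r_h^2$, and $C_h$ and its linear relations can be computed in time polynomial in $v!$ and the size of $\PP$. Parts (i) and (ii) of Theorem~\ref{thm:main} and Corollary~\ref{cor:counterfactual} hold for $\PP$, where the competing programs may use any number of variables.
\end{theorem}

\begin{proof}
\emph{Linear relations.} Let $A_j$ be the set of atoms with a predicate in $\pa(h)$ and arguments among $X_1,\dots,X_k,Y_1,\dots,Y_j$. For a body with $v(B)=j$, define the function $s_B:=\sum_\sigma\one_{\sigma B}$ on $\{0,1\}^{A_j}$, where $\sigma$ runs through the permutations of the local variables. We claim that, for any finite family of coefficients,
\begin{equation}\label{eq:lift}
\sum_Bc_B\#_B=0\quad\Longleftrightarrow\quad\theta_j:=\sum_{v(B)=j}c_Bs_B=0\ \text{ for all }j.
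\end{equation}
The argument is in the style of Lovász's counting of homomorphisms \cite{lovasz}. For a $j$-tuple $b$, let $\tau(x,b)\in\{0,1\}^{A_j}$ record the atoms that become true on substituting $a$ and $b$. Then
\[
\sum_Bc_B\#_B(x)=\sum_j\frac1{j!}\sum_b\theta_j(\tau(x,b)),
\]
which proves the implication from right to left.

For the converse, let $j$ be maximal with $\theta_j\ne0$, say $\theta_j(\xi)\ne0$. Take the domain $\{*,X_1,\dots,X_k,Y_1,\dots,Y_j\}$ with $a=(X_1,\dots,X_k)$, and let exactly the atoms true in $\xi$ hold. For $J\subseteq\{Y_1,\dots,Y_j\}$, let $x_J$ result from deleting the elements of $J$. By inclusion and exclusion, only tuples $b$ that contain all of $Y_1,\dots,Y_j$ contribute to $\sum_J(-1)^{|J|}\sum_Bc_B\#_B(x_J)$. There are no such tuples of length less than $j$, and those of length $j$ are the $j!$ permutations. Since $\theta_j$ is symmetric, the sum equals $\theta_j(\xi)\neq0$. This proves \eqref{eq:lift}.

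Let $W_j$ be spanned by the $s_B$ with $B\in H_h$ and $v(B)=j$, and put $d_j:=\dim W_j$. By \eqref{eq:lift}, we have $r_h=\sum_jd_j$, and $D\in C_h$ if and only if $s_D\in W_{v(D)}$. In particular, $v(D)\le v$ for all $D\in C_h$.

\emph{Counting.} Write functions on $\{0,1\}^{A_j}$ as multilinear polynomials. Identify monomials with sets of atoms and order them lexicographically, which refines inclusion. Let $D^+$ be the set of atoms that occur positively in $D$, and let $D^\pm$ be the set of all its atoms. The monomials of $\one_D$ are the sets $S$ with $D^+\subseteq S\subseteq D^\pm$, with coefficients $(-1)^{|S|-|D^+|}$. As this sign depends only on cardinalities, nothing cancels in $s_D$. So the largest monomial of $s_D$ is a renaming of $D^\pm$, and the smallest is a renaming of $D^+$.

The nonzero elements of $W_j$ have exactly $d_j$ different largest monomials and $d_j$ different smallest ones. After renaming $D$, there are thus at most $d_j$ choices for $D^\pm$, and then at most $j!\,d_j$ choices for $D^+$. This gives $|C_h|\le\sum_jj!\,d_j^2\le v!\,r_h^2$.

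\emph{Computation.} Fix $j$. Only the atoms $z_1,\dots,z_n$ of the renamed bodies $\sigma B$ with $B\in H_h$ and $v(B)=j$ occur in $W_j$. Regard these at most $v!\,|H_h|$ bodies as propositional, and define the spaces $U_i$ as for Lemma~\ref{lem:sweep}. Then $W_j\subseteq U_n$. Every element of $U_i$ has the form $\varphi+z_i\psi$ with $\varphi,\psi\in U_{i-1}$. If it is nonzero, its largest monomial is therefore $S$ or $S\cup\{z_i\}$, where $S$ is the largest monomial of an element of $U_{i-1}$. Gaussian elimination on the coefficients of these $2\dim U_{i-1}$ candidates finds all largest monomials of $U_i$. The smallest monomials are found in the same way.

As in the counting step, the monomials obtained for $U_n$ leave polynomially many candidates $D$. The average of $\one_B\one_D$ over all assignments is $0$ if $B\cup D$ contains a complementary pair, and $2^{-|B\cup D|}$ otherwise. We can thus compute the Gram matrix of all $s_B$ and $s_D$. It determines which candidates lie in $W_j$, as well as all their linear relations.

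\emph{Consequences.} The proofs of Lemma~\ref{lem:span} and of Theorem~\ref{thm:main}(i) and (ii) use only that $C_h$ is finite and that the functions $\one_B$ are nonzero with values in the nonnegative integers. So they apply to $\#_B$. For Corollary~\ref{cor:counterfactual}, it remains to separate two distinct equivalent programs by a query. Equation~\eqref{eq:direct} holds for two interpretations $x,y$ with the same domain and tuple, where $g_h(x,y)$ is now the total weight of the instances satisfied by both.

Among the bodies for a head $h$ on whose weights the programs differ, choose $D$ with $v(D)$ maximal and, subject to this, $|D|$ minimal. Take the domain used above with $j=v(D)$. Let $x$ make exactly the positive atoms of $D$ true, and let $y$ make exactly its negated atoms false. The ground literals true in both are then those of $D$. Consider the difference between the values of $\sum_J(-1)^{|J|}g_h(x_J,y_J)$ for the two programs. As before, only bodies $B$ with $v(B)=j$ and permutations $\sigma$ with $\sigma B\subseteq D$ contribute. By minimality, only $D$ itself contributes, and the difference is nonzero. Hence one of the queries \eqref{eq:direct} separates the programs.
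\end{proof}

\begin{example}
A single relational clause can be ambiguous. The clauses
\[
p::h\leftarrow\neg e(Y_1,Y_2),\,e(Y_2,Y_3)\qquad\text{and}\qquad p::h\leftarrow e(Y_1,Y_2),\,\neg e(Y_2,Y_3)
\]
both have $d\,|e|-\sum_y\operatorname{indeg}(y)\operatorname{outdeg}(y)$ satisfied instances over a domain of size $d$. So they are equivalent, although counterfactuals separate them. Conjoining $\ell$ such bodies with different predicates and variables gives $2^\ell$ equivalent clauses with $3\ell$ local variables. Hence no bound on $|C_h|$ can be polynomial in both $r_h$ and $v$.
\end{example}

Finally, we return to propositional programs and drop genericity. A \textbf{fragment} is a class $\mathfrak{F}$ of finite sets of bodies that contains all finite sets of positive bodies and is closed under two operations. The first deletes a body. The second fixes the truth value of a proposition, as an intervention does: it deletes the bodies that become false and removes the true literal from the others. A program lies in $\mathfrak{F}$ if all its sets $H_h$ do. The fragment \textbf{supports counterfactuals} if, over every graph $G$, equivalent programs with overlap in $\mathfrak{F}$ agree on all counterfactual queries.

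Two bodies \textbf{clash} on $t$ if one contains $t$ and the other $\neg t$. Following Quine's terminology \cite{quine}, we call a set of bodies \textbf{consensus-free} if no two of them clash on exactly one proposition. The proof below is a weighted version of the classical fact that every implicant of a consensus-free disjunctive normal form contains one of its terms.

\begin{theorem}\label{thm:fragment}
The consensus-free sets form a fragment that supports counterfactuals and contains every other fragment that does. For its programs with overlap,
\[
\pi(\neg h\mid x,\neg h,\Do(y))=\frac{\pi(\neg h\mid y)}{\max_z\pi(\neg h\mid z)},
\]
where $z$ ranges over the assignments that agree with $x$ and $y$ wherever these agree.
\end{theorem}

\begin{proof}
Positive bodies never clash. Two bodies that survive fixing a proposition do not clash on it, and their other clashes are unchanged. Hence the consensus-free sets form a fragment.

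Let $H_h$ be consensus-free, and let $z$ minimise $f_h$ among the assignments satisfying a body $D$. Suppose that $z$ satisfies some $B\in H_h$ with $B\not\subseteq D$. Choose a literal in $B\setminus D$. Its proposition $t$ does not occur in $D$, since $z$ satisfies both bodies. Changing $z$ at $t$ keeps $D$ true and makes $B$ false. No body of $H_h$ changes from false to true, since it would clash with $B$ exactly on $t$. So $f_h$ decreases, a contradiction. We conclude that
\[
\min\{f_h(z):z\text{ satisfies }D\}=\sum_{B\subseteq D}w_B.
\]
As in \eqref{eq:moebius}, these sums determine the program. Taking for $D$ the literals common to $x$ and $y$ and using \eqref{eq:direct} gives the formula.

Conversely, suppose that a member of a fragment $\mathfrak{F}$ contains two bodies that clash exactly on $t$. Delete all other bodies, and fix the other propositions of the two so that their literals become true. This shows that $\{\{t\},\{\neg t\}\}\in\mathfrak{F}$. The sets $\{\emptyset\}$ and $\{\emptyset,\{t\}\}$ lie in $\mathfrak{F}$ as well. So $\mathfrak{F}$ contains both $\PP_1$ and $\PP_2$, with $t$ in the role of $\tr$, and does not support counterfactuals.
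\end{proof}

This fragment contains all programs in which each cause of a proposition occurs with only one sign, and the signs need not be known in advance. It also contains mechanisms that are not monotone, such as the one with the bodies $\{a,\neg b\}$ and $\{\neg a,b\}$. Example~\ref{ex:antichain} shows that generic reconstruction reaches beyond it.

\section{Conclusion}

Negation does not put counterfactual reasoning with learned programs out of reach. Given the causal order, the distribution of a generic program with overlap confines all generic and all shortest equivalent programs to a polytope with a description of polynomial size. This polytope tells us which clauses are identified, how far any counterfactual answer can vary, and which programs maximise a penalised likelihood in the limit. The description by a polytope persists for first-order clauses. If a guarantee is wanted without genericity, the consensus-free programs are the largest fragment that provides it.

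Our results assume that all propositions are observed, that the graph is acyclic and that no clause has probability one. Removing these assumptions remains open. Moreover, Proposition~\ref{prop:limits} shows that a reconstructible program may need exponentially many samples, so it would be valuable to characterise the programs for which polynomially many suffice.

\end{document}
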